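# No Regret at a Fixed Width: Training Neural Network Classifiers with Non-convex Constraints without Linearization Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for an overparameterized neural network contain a linearization error that decreases with the width and not with the number of rounds. They therefore do not say whether any single network is a no-regret learner. We answer this question for two-layer ReLU networks with continuous data, arbitrary labels and adversarial losses. If the losses are strongly convex in the output, then above a polynomial width that does not depend on the horizon, projected stochastic gradient descent has logarithmic regret against the best network in its search space. For linear losses, its regret can be linear however large the width. As an application, one network of fixed width, trained under non-convex constraints with bounded multipliers, drives both the optimality error and the feasibility error to zero. The main step shows that the random initialization keeps the gradients of all the losses away from zero on the whole search space.

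## 1 Introduction

Requirements on the recall, churn or fairness of a classifier are non-convex constraints on its output. A common way to impose them is to let the model play a repeated game against Lagrange multipliers. The model then faces a changing sequence of losses, and the quality of the final classifier depends on its regret.

Chen, Wang and Kolar [1] analyzed this game for a two-layer ReLU network of width $m$ whose weights are kept in a ball around their initialization. They bound the average regret after $T$ rounds by $O(T^{-1/2}+m^{-1/4})$. The second term is the cost of replacing the network by its linearization, and it passes into their guarantees for the constrained problem. We ask whether this cost is real: **does a network of fixed width have vanishing regret?** One might expect it not to, since the losses are non-convex in the weights, the data cannot be interpolated, and the adversary has unlimited time.

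We give three results.

1. For losses that are strongly convex in the output, the width term is absent once $m$ exceeds a polynomial threshold. The average regret against an adaptive adversary is $O(\ln T/T)$, with a constant independent of $m$ (Theorem 2).
2. For the constrained problem, the optimality error is $O(T^{-1/2})$ at a fixed width. Under a Slater condition, so is the violation of the true constraints, with a fixed bound on the multipliers (Theorem 3).
3. Curvature of the losses cannot be dropped. A periodic sequence of linear losses forces average regret at least of order $m^{-1/2}$ as $T\to\infty$ (Theorem 4).

### 1.1 Related Work

**Non-convex constrained optimization.** The game with surrogate constraints is due to Cotter, Jiang and Sridharan [2], and the version with auxiliary variables to Narasimhan, Cotter and Gupta [3]. Their guarantees need convexity in the parameters or an optimization oracle. We bound the multipliers by a drift argument, following Yu, Neely and Wei [4].

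**Neural tangent kernel.** Online analyses of wide networks [1, 5, 6] pay an approximation error in every round, so the width must grow with the target accuracy. Sharper conclusions are known when a finite sample can be interpolated [7] or the labels are separable with a margin [8]. Chen, Li and Lin [9] showed that, except in low dimension, the limiting initial function lies outside the Hilbert space of the kernel, and that this slows generalization. Our Proposition 2 is a finite-width relative of that fact, uniform over an infinite-dimensional class of losses.

**Curved feasible sets.** A curved feasible set acts like strong convexity when the gradient stays away from zero. This goes back to Levitin and Polyak [10]; see also [11] for non-convex problems on small balls. For online linear losses, the same effect gives logarithmic regret [12, 13, 14]. Garber [15] obtained logarithmic regret on polytopes for strongly convex functions of a linear map. These online results concern convex losses, and [12, 13, 14] assume a condition that prevents the gradients from cancelling. Here the losses are non-convex and that condition is proved.

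**Online non-convex learning.** Vanishing regret is possible with a global optimization oracle [16]. Gradient descent achieves it when the losses become convex under a reparameterization compatible with a mirror map [17, 18]. Barakat et al. [18] show that a cyclic adversary can force linear regret without this compatibility, and Theorem 4 also uses a cyclic adversary. Testing gradient descent against a general gradient field, as we do, appears in [19, 20]. Adding a small cross term to a potential is borrowed from hypocoercivity [21].

### 1.2 Notations

We write $P$ for the distribution of the feature vector $x$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Euclidean space for vectors and to $L^2(P)$ for functions. For operators, $\|\cdot\|$ is the operator norm and $*$ is the adjoint. The projection onto a closed convex set $S$ is $\Pi_S$. The letter $C$ denotes absolute constants that may change from line to line.

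### 1.3 Organization

Section 2 describes the problems and the algorithms. Section 3 gives the upper bounds, and Section 4 the example with linear regret. Section 5 lists open questions. All proofs are in the appendix.

## 2 Problem Setup

The model and the algorithms are those of [1]. We recall them and define the class of losses.

### 2.1 Optimization Formulation

Let $y_\theta(x)$ be a predictor with parameter $\theta\in\Theta$, and let $\mathcal D_0,\dots,\mathcal D_K$ be distributions of a feature vector $x$ and a label $z\in\{-1,1\}$. Put $r_k(\theta)=\mathbb E_{\mathcal D_k}h_k(y_\theta(x),z)$ and $r=(r_1,\dots,r_K)$. The constrained problem is
$$\min_{\theta\in\Theta} r_0(\theta)\quad\text{s.t.}\quad g_j(r(\theta))\le0,\qquad j=1,\dots,J. \tag{1}$$
The functions $h_1,\dots,h_K$ may be discontinuous. Each has a convex surrogate $\tilde h_k\ge h_k$, which defines $\tilde r_k$ in the same way.

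In the online problem, $(x,z)$ has a fixed distribution and $z$ takes values in a finite set $\mathcal Z$. A loss $f$ defines $\ell_f(\theta)=\mathbb E f(y_\theta(x),z)$. In round $t$, an adversary who knows the initialization, the past and the current iterate $\theta^t$ chooses $f_t$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_{f_t}(\theta^t)-\min_{\theta\in\Theta}\sum_{t=1}^T\ell_{f_t}(\theta).$$

Fix a radius $D\ge1$, a failure probability $\delta\in(0,1)$ and constants $L\ge1\ge\mu>0$. Set $R=D+4/\delta$ and $\mathcal Y=[-R,R]$.

**Definition 1.** A loss $f:\mathcal Y\times\mathcal Z\to\mathbb R$ is *admissible* if

1. each derivative $f'(\cdot,z)$ is bounded by $L$ and is $L$-Lipschitz;
2. $y\mapsto\mathbb E[f(y,z)\mid x]$ is $\mu$-strongly convex for almost every $x$.

The admissible losses form a convex set.

### 2.2 Concrete Examples

**Classification losses.** The squared loss $(y-z)^2/2$ is admissible with $\mu=1$ and $L=R+1$. The cross-entropy loss, used in the experiments of [1], is admissible with $L=1$ and $\mu=e^{-R}/4$. The adversary may also vary class weights within a compact subset of $(0,\infty)$.

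**Lagrangians.** Let $P$ be the $x$-marginal of $\mathcal D_0$, and suppose that the $x$-marginal of each $\mathcal D_k$ is at most $GP$ for a constant $G\ge 1$. Given $x\sim P$, draw the enlarged label $(k,z)$ with probability
$$\frac1{(K+1)G}\,\frac{d\mathcal D_k(\cdot,z)}{dP}(x),$$
and otherwise draw a dummy label with zero loss. Give $(0,z)$ the loss $(K+1)G\,h_0(y,z)$, and for $k\ge1$ give $(k,z)$ the loss $(K+1)G\,\lambda_{J+k}\tilde h_k(y,z)$. Then $\ell_f=r_0+\sum_k\lambda_{J+k}\tilde r_k$. For nonnegative multipliers, condition 2 holds as soon as $h_0$ is $\mu$-strongly convex.

### 2.3 Prediction Model: Two-layer Neural Network

With $\sigma(t)=\max(t,0)$ and $\theta=(a_1,\dots,a_m)\in\mathbb R^{md}$, let
$$y_\theta(x)=\frac1{\sqrt m}\sum_{i=1}^m b_i\,\sigma(a_i^\top x).$$
The signs $b_i$ are uniform on $\{-1,1\}$ and are not trained. The initial weights are $a_i^0\sim\mathcal N(0,I_d/d)$. All of these are independent, and the data distribution does not depend on them. The search space is $\Theta=\{\theta:\|\theta-\theta^0\|\le D\}$.

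The Jacobian $\Phi_\theta:\mathbb R^{md}\to L^2(P)$ is
$$(\Phi_\theta v)(x)=\frac1{\sqrt m}\sum_{i=1}^m b_i\,\mathbf 1\{a_i^\top x>0\}\,v_i^\top x.$$
It satisfies $|(\Phi_\theta v)(x)|\le\|v\|$ for unit $x$, and $\Phi_\theta\theta=y_\theta$. We define $\nabla\ell_f(\theta)=\Phi_\theta^*\,\mathbb E[f'(y_\theta(x),z)\mid x]$.

### 2.4 The Optimization Procedure

In the online problem, the learner receives an estimate $\hat\nabla_t$ with conditional mean $\nabla\ell_{f_t}(\theta^t)$ and norm at most $L$. The gradient at one fresh sample is such an estimate. The update is
$$\theta^1=\theta^0,\qquad \theta^{t+1}=\Pi_\Theta(\theta^t-\eta_t\hat\nabla_t). \tag{2}$$

For problem (1), introduce auxiliary variables $\xi$ in a box $\Xi$ and multipliers $\lambda\in\Lambda=[0,\kappa]^{J+K}$, where $\kappa\ge1$. The surrogate Lagrangian is
$$\tilde{\mathcal L}(\theta,\xi,\lambda)=r_0(\theta)+\sum_j\lambda_jg_j(\xi)+\sum_k\lambda_{J+k}\big(\tilde r_k(\theta)-\xi_k\big).$$
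The multipliers respond to the true constraints, through $v_t=(g(\xi^t),\,r(\theta^t)-\xi^t)$.

**Algorithm 1** ([1], with a common step size $\eta$). Start from $\theta^1=\theta^0$, $\xi^1\in\Xi$ and $\lambda^1=0$. In round $t$, draw one sample from each $\mathcal D_k$ and form unbiased estimates $\hat\nabla_t$ of $\nabla_\theta\tilde{\mathcal L}$ and $\hat v_t$ of $v_t$. Then set
$$\theta^{t+1}=\Pi_\Theta(\theta^t-\eta\hat\nabla_t),\quad \xi^{t+1}=\Pi_\Xi(\xi^t-\eta\nabla_\xi\tilde{\mathcal L}),\quad \lambda^{t+1}=\Pi_\Lambda(\lambda^t+\eta\hat v_t).$$
The output predicts with a uniformly random iterate.

**Theorem 1 (Informal main theorem).** *Suppose that the data have at least four continuous degrees of freedom. There is a polynomial $m_0$, independent of $T$, such that for each $m\ge m_0$ the following holds for most initializations. The update (2) has expected regret $O(\ln T)$ against admissible losses. If $h_0$ is strongly convex and the surrogate constraints are strictly feasible, Algorithm 1 has optimality and feasibility errors $O(T^{-1/2})$. No bound contains a term that depends on $m$.*

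## 3 Main Results

The losses fail to be convex by a small multiple of the squared distance between parameters. We recover a larger multiple of that distance from two sources: the curvature of the loss and the curvature of the ball.

### 3.1 Local Linearization

**Assumption 1 (Data distribution).** We have $d\ge5$ and $\|x\|=1$. There is $c\ge1$ such that, for all unit vectors $v$ and all $t>0$,

1. $P(|v^\top x|\le t)\le ct$;
2. $P(\|x-v\|\le t)\le ct^4$.

Three comments are in order.

(a) Condition 1 is the regularity condition of [1]. Condition 2 is additional, and says that the data are at least four-dimensional.

(b) If $P$ has density at most $c_0$ with respect to the uniform distribution on the sphere, both conditions hold with $c=c_0\sqrt d$.

(c) Nothing is assumed about the distribution of $z$ given $x$.

Assumption 1 is in force throughout. A quantity is *polynomially bounded* if it is at most $C(c\,d\,|\mathcal Z|\,LR/\mu)^C$. In this section and its proofs, "for large $m$" means for all $m$ above a polynomially bounded threshold. We call $u=(u_1,\dots,u_m)$ *regular* if $\|u_i\|\ge m^{-1/4}$ for all $i$.

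**Proposition 1.** *Let $\varepsilon=\sqrt{8cD}\,m^{-1/4}$ and $\rho=c\,m^{-1/4}$. There is an event $\mathcal E_0$, determined by $\theta^0$ and of probability at least $1-Cm^{-1/4}$, on which the following hold for all $\theta,u\in\Theta$.*

1. *$\|\Phi_\theta-\Phi_u\|\le\varepsilon$ and $\|y_u-y_\theta-\Phi_\theta(u-\theta)\|\le\varepsilon\|u-\theta\|$.*
2. *If $u$ is regular, then $\mathbb E_x|y_u-y_\theta-\Phi_\theta(u-\theta)|\le\rho\|u-\theta\|^2$.*

The proof, in Appendix A.1, is the activation-counting argument of [1, 22]. We will use the fact that the bound in part 2 is quadratic.

### 3.2 The Gradient Never Vanishes

Let $\Sigma$ be the covariance operator of the initial function $y_{\theta^0}$ on $L^2(P)$, and let $\varsigma_1\ge\varsigma_2\ge\cdots$ be its eigenvalues. They decay slowly.

**Lemma 1.** *For every $B\ge1$, there is $N\le C(cdB)^C$ with $N^2\varsigma_N>B$.*

The proof is in Appendix A.2. The initial function thus carries noise in more directions than a step of length $D$ can correct. This has the following consequence.

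**Proposition 2.** *There is $\gamma\in(0,1]$, with $1/\gamma$ polynomially bounded, such that for large $m$ there is an event $\mathcal E\subset\mathcal E_0$ of probability at least $1-\delta$ on which every $y_\theta$ with $\theta\in\Theta$ takes values in $\mathcal Y$, and*
$$\|\nabla\ell_f(\theta)\|\ge\gamma\qquad\text{for every }\theta\in\Theta\text{ and every admissible }f.$$

The proof is in Appendix A.3. The constant $\gamma$ does not depend on $m$, whereas $\varepsilon$ and $\rho$ tend to zero.

### 3.3 A Cubic Potential

Proposition 2 places the best parameter in hindsight on the boundary of $\Theta$. This alone does not give a regret bound, because an adversary can keep the iterates in the interior, where the ball has no effect.

However, the admissible losses form a convex set, so at each point they have a common descent direction $w$. As long as the output stays close to that of the comparator, the gradients push the weights along $w$. We build this into the potential. Set
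$$\beta=\frac{\mu\gamma}{16L^2D^2},\qquad \alpha=\frac{\beta\gamma}8.$$

**Proposition 3.** *For large $m$, the following holds on $\mathcal E$. Let $u$ minimize $\ell_{\bar f}$ over $\Theta$ for some admissible $\bar f$. There is a unit vector $w$ such that*
$$V(\theta)=\tfrac12\|\theta-u\|^2\big(1-\beta\langle w,\theta-u\rangle\big)$$
*has these properties at every $\theta\in\Theta$:*

1. *$0\le V(\theta)\le\|\theta-u\|^2$;*
2. *$V(\Pi_\Theta(\theta-v))\le V(\theta)-\langle\nabla V(\theta),v\rangle+\|v\|^2$ whenever $\|v\|\le D$;*
3. *$\langle\nabla V(\theta),\nabla\ell_f(\theta)\rangle\ge\ell_f(\theta)-\ell_f(u)+\alpha\|\theta-u\|^2$ for every admissible $f$.*

The proof is in Appendix A.4. The usual potential $\frac12\|\theta-u\|^2$ satisfies the same inequalities when the losses are strongly convex in $\theta$. The vector $w$ is used only in the analysis.

### 3.4 Online Learning at a Fixed Width

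**Theorem 2.** *There is a polynomially bounded $m_0$ such that, for every $m\ge m_0$, the following hold with probability at least $1-\delta$ over the initialization. They hold simultaneously for all $T$ and all adaptive adversaries that play admissible losses.*

1. *With a constant step size $\eta\le D/L$, the update (2) satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le C\big(D^2/\eta+\eta L^2T\big).$$
*In particular, $\eta=D/(L\sqrt T)$ gives $\mathbb E\,\mathrm{Reg}_T\le CLD\sqrt T$.*
2. *With $\eta_t=(L/D+\alpha t/2)^{-1}$, it satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le \frac{CL^2}{\alpha}(1+\ln T).$$

*The expectations are conditional on the initialization, and $1/\alpha$ is polynomially bounded.*

The proof is in Appendix A.5. Part 1 is the classical bound for convex losses, up to an absolute constant. In both parts, the comparator is the global minimizer over $\Theta$ of a non-convex population loss.

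### 3.5 Global Convergence under Non-convex Constraints

**Assumption 2 (Objective and constraints).** The $x$-marginal $P$ of $\mathcal D_0$ satisfies Assumption 1, and for some $G\ge1$:

1. the $x$-marginal of every $\mathcal D_k$ is at most $GP$;
2. on $\mathcal Y$, all $h_k$ and $\tilde h_k$ are bounded by $G$ in absolute value, $h_0$ is $\mu$-strongly convex, and the derivatives of $h_0$ and $\tilde h_k$ are bounded by $G$ and $G$-Lipschitz;
3. on $\Xi=[-G,G]^K$, each $g_j$ is convex, continuously differentiable and nondecreasing in each argument.

By Section 2.2, the losses of the $\theta$-player are then admissible with $|\mathcal Z|=2K+3$ and $L=(K+1)G^2\kappa$. Let $\tilde{\mathcal F}=\{\theta\in\Theta:\max_jg_j(\tilde r(\theta))\le0\}$.

**Theorem 3.** *Suppose that Assumption 2 holds, let $m\ge m_0$, and run Algorithm 1 with $\eta=T^{-1/2}$. With probability at least $1-\delta$ over the initialization, the following hold for all $T$.*

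1. *If $\tilde{\mathcal F}$ is nonempty, then*
$$\mathbb E\,\frac1T\sum_{t=1}^Tr_0(\theta^t)-\min_{\theta\in\tilde{\mathcal F}}r_0(\theta)\le O(T^{-1/2}).$$
2. *Suppose that $g_j(\bar\xi)\le-s$ and $\tilde r_k(\bar\theta)\le\bar\xi_k-s$ for all $j,k$, for some $\bar\theta\in\Theta$, $\bar\xi\in\Xi$ and $s>0$. If $\kappa\ge(2G+3)/s+2D+2G\sqrt K+3$, then*
$$\mathbb E\,\max_j\Big[g_j\Big(\frac1T\sum_{t=1}^Tr(\theta^t)\Big)\Big]_+\le O(T^{-1/2}).$$

*The implied constants depend on neither $m$ nor $T$.*

The proof is in Appendix A.6. We add two remarks.

(a) In [1], both errors contain a term of order $m^{-1/4}$, and the feasibility error also contains a term of order $1/\kappa$. Here $m$ and $\kappa$ are chosen once, and only $T$ depends on the target accuracy.

(b) The benchmark $\tilde{\mathcal F}$ is the one used in [1]. It is a subset of the true feasible set, and it can be empty for two-sided parity constraints. The theorem is suited to one-sided constraints, such as a lower bound on the recall of each group.

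## 4 Linear Regret without Curvature

The regret bound of [1] covers all smooth convex losses. In that generality, a width term cannot be avoided, even for very simple data.

**Theorem 4.** *Fix $d\ge5$ and $D\ge1$. Let $x$ be uniform on the unit sphere, and let $z=\operatorname{sgn}(x_1)$. With probability tending to one as $m\to\infty$, the initialization has the following property. For any constant step sizes $\eta=\eta(T)$ with $\eta\to0$ and $\eta T\to\infty$, there are periodic sequences of losses from $\{\pm y,\pm zy\}$ for which the update (2), with one-sample gradients, satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}_T}{T}\ge\frac{D^2}{C\sqrt{dm}}.$$
*The loss sequences do not depend on the initialization.*

The proof is in Appendix A.7. The gradient flows of the losses $y$ and $zy$ do not commute. Cycling through them about $\sqrt m$ times moves the weights a distance $4D/5$ at almost no net loss. The learner then reaches the boundary too early on the next task. A linearized network would return to its starting point after every cycle.

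## 5 Conclusion

For losses that are strongly convex in the output, a wide network of fixed size is a no-regret learner, and constrained training has no error floor. For linear losses, a floor of order at least $m^{-1/2}$ can remain.

Several questions are open. The degree of the polynomial $m_0$ is large, and we have not optimized it. For the cross-entropy loss, $1/\mu$ and hence $m_0$ are exponential in $R$. We do not know whether Theorem 2 holds for data of dimension two or three, or for symmetric initializations whose initial output is zero.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Define $A:\mathbb R^m\to L^2(P)$ by $(A\tau)(x)=m^{-1/2}\sum_i\tau_i\sigma(x^\top a_i^0)$. Then $y_{\theta^0}=Ab$ and $\mathbb E AA^*=\Sigma$. Let $\mathcal E_0$ be the event that
$$\frac1m\sum_i\|a_i^0\|^{-2}\le4,\qquad \frac1m\sum_i\|a_i^0\|^4\le4,\qquad \|AA^*-\Sigma\|\le m^{-1/4},$$
and that $2m^{-1/4}\le\|a_i^0\|\le\ln m$ for all $i$.

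For $d\ge5$, the summands in the first two conditions have means at most $2$ and variances at most $C$. Also $\mathbb E\|AA^*-\Sigma\|_{\mathrm{HS}}^2\le2/m$. Chebyshev's inequality handles these three conditions. For the last, use $\mathbb P(\|a_i^0\|\le t)\le(\sqrt e\,t)^d$, the Gaussian upper tail and a union bound. This gives $\mathbb P(\mathcal E_0)\ge1-Cm^{-1/4}$.

If the activations of $a_i$ and $a_i^0$ differ at $x$, then $|x^\top a_i^0|\le\|a_i-a_i^0\|$. By the Cauchy–Schwarz inequality and Assumption 1,
$$\|\Phi_\theta-\Phi_{\theta^0}\|^2\le\frac cm\sum_i\frac{\|a_i-a_i^0\|}{\|a_i^0\|}\le\frac{2cD}{\sqrt m}=\frac{\varepsilon^2}4.$$
Part 1 follows from the triangle inequality and $y_u-y_\theta=\int_0^1\Phi_{\theta+t(u-\theta)}(u-\theta)\,dt$.

For part 2, the remainder equals $(\Phi_u-\Phi_\theta)u$. Its $i$th term vanishes unless $|u_i^\top x|\le\|u_i-a_i\|$, which has probability at most $c\|u_i-a_i\|/\|u_i\|$. On that event, the term is at most $\|u_i-a_i\|/\sqrt m$ in absolute value. Summing over $i$ gives the claim. ∎

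### A.2 Proof of Lemma 1

With $t=x^\top x'$, the kernel of $\Sigma$ is [23]
$$\frac1{2\pi d}\Big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\Big).$$
The bracket has value $1$ and slope $\pi/2$ at zero, and its second derivative is $(1-t^2)^{-1/2}$. So all Taylor coefficients of the kernel are nonnegative, and that of $t^{2j}$ is at least $c_j=(j+1)^{-5/2}/(Cd)$. Let $S_j$ be the operator with kernel $(x^\top x')^{2j}$. It is positive semidefinite with trace one, and $\Sigma\succeq\sum_jc_jS_j$.

Let $\Delta=\min(\|x'-x\|,\|x'+x\|)$, so that $(x^\top x')^{2j}\le e^{-j\Delta^2}$. The Schur test and Assumption 1 give, for $j\ge1$,
$$\|S_j\|\le\sup_x\mathbb E_{x'}e^{-j\Delta^2}\le\int_0^\infty e^{-t}\,2c\,(t/j)^2\,dt=\frac{4c}{j^2}. \tag{3}$$

Let $M_j(n)$ be the sum of the $n$ largest eigenvalues of $S_j$. It equals the maximum of $\mathbb E\|\Pi_Ux^{\otimes2j}\|^2$ over subspaces $U$ of dimension at most $n$. Replacing $U$ by $U\otimes\mathbb R^d\otimes\mathbb R^d$ shows that $M_{j+1}(d^2n)\ge M_j(n)$. The $n$th eigenvalue of $S_j$ is at most $\varsigma_n/c_j$, so $M_j(n)\ge M_j(d^2n)-d^2n\varsigma_n/c_j$. Since $M_0(d^2n)=1$, induction gives
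$$M_j(d^2n)\ge1-2kd^2n\,\varsigma_n/c_{2k}\qquad\text{for }j\le2k. \tag{4}$$

Take $k=\lceil C(cdB)^2\rceil$ with $C$ large, and $n=\lceil4kd^2B/c_{2k}\rceil$. Suppose that $\varsigma_i\le B/i^2$ for all $i\le kd^2n$. Let $S=k^{-1}\sum_{j=k+1}^{2k}S_j$, and let $M$ be the sum of its $kd^2n$ largest eigenvalues.

Project onto the span of the $d^2n$ leading eigenfunctions of each of these $S_j$. By (4), this gives $M\ge1/2$. On the other hand, $kc_{2k}S\preceq\Sigma$ and (3) give
$$M\le\sum_{i\ge1}\min\Big(\frac{4c}{k^2},\frac{B}{kc_{2k}i^2}\Big)\le4\sqrt{\frac{cB}{k^3c_{2k}}}\le\frac14,$$
because $k^3c_{2k}\ge\sqrt k/(Cd)$. This is a contradiction. ∎

### A.3 Proof of Proposition 2

We use three standard facts.

- *Contraction* [24]: $\mathbb E\sup_x|\sum_ib_i\sigma(x^\top a_i^0)|\le2\,\mathbb E\sup_x|\sum_ib_ix^\top a_i^0|$.
- *Sudakov's inequality* [24]: the image of a ball of radius $D$ under an operator of Hilbert–Schmidt norm at most one has an $\omega$-net of size at most $\exp(CD^2/\omega^2)$.
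- *Bernstein's inequality in Hilbert space* [25]: if $X_i$ are independent and centered, $\|X_i\|\le M$ and $\sum_i\mathbb E\|X_i\|^2\le v$, then $\mathbb P(\|\sum_iX_i\|\ge\omega)\le2\exp(-\omega^2/(2v+2M\omega/3))$.

By contraction, $\mathbb E\sup_x|y_{\theta^0}(x)|\le2$. Also $|y_\theta-y_{\theta^0}|\le D$ on $\Theta$. So all outputs lie in $\mathcal Y$ with probability at least $1-\delta/2$.

**Step 1: Setting.** Apply Lemma 1 with $B=C_1|\mathcal Z|R^2L^2/\mu^2$, where $C_1\ge1$ is an absolute constant fixed in Step 3. Put
$$s=\sqrt{\varsigma_N/2},\qquad \omega=\frac{\mu s\sqrt N}{600L}.$$
The quantities $N$, $1/s$ and $1/\omega$ are polynomially bounded. Since $N\varsigma_N\le\operatorname{tr}\Sigma\le1$, we have $\omega\le1$ and $N\ge B\ge16/\delta^2$.

Condition on $\theta^0$ in $\mathcal E_0$, so that only $b$ is random. For large $m$, Weyl's inequality shows that the $N$ largest eigenvalues of $AA^*$ are at least $s^2$. Let $E$ be the span of their eigenfunctions. For $W\in E$, the vector $\tau=A^*(AA^*|_E)^{-1}W$ satisfies
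$$A\tau=W,\qquad\|\tau\|\le\frac{\|W\|}s,\qquad|\tau_i|\le\frac{\|a_i^0\|\,\|W\|}{s^2\sqrt m}. \tag{5}$$

For admissible $f$ and $y\in\mathbb R$, write $\bar y=\Pi_{\mathcal Y}y$ and define
$$\psi_f(y,x)=\mathbb E[f'(\bar y,z)\mid x]+\mu(y-\bar y).$$
Its slopes in $y$ lie in $[\mu,L]$. Hence $U\mapsto\psi_f(U):=\psi_f(U(\cdot),\cdot)$ is $L$-Lipschitz and $\mu$-strongly monotone on $L^2(P)$.

Finally, let $\mathcal H=\{\Phi_{\theta^0}v:\|v\|\le D\}$. This set does not depend on $b$, because the ball is invariant under sign changes of the blocks $v_i$.

**Step 2: A small-ball estimate.** Fix an admissible $f$ and $\varphi\in\mathcal H$, and let
$$\mathcal S=\{b\in\{-1,1\}^m:\|\Pi_E\psi_f(Ab+\varphi)\|\le4L\omega\}.$$
We show that $\mathbb P(b\in\mathcal S)\le2e^{-N}$.

By a volume comparison, the ball of radius $s\sqrt N$ in $E$ contains at least $e^{4N}$ points $W_k$ at mutual distances at least $e^{-4}s\sqrt N$. Let $\tau^k$ correspond to $W_k$ as in (5). Then $\|\tau^k\|^2\le N$, and $\|\tau^k\|_\infty\le1/2$ for large $m$.

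We couple the uniform signs to biased signs. Let $\chi_i$ be independent and uniform on $[-1,1]$, and put $b_i=\operatorname{sgn}\chi_i$ and $b_i^k=\operatorname{sgn}(\chi_i+\tau_i^k)$. For each $k$, the variables $b_i^k-b_i-\tau_i^k$ are independent, centered and bounded by $2$, with variances at most $2|\tau_i^k|$. Thus
$$Z_k=Ab^k-Ab-W_k$$
satisfies Bernstein's inequality with $M=2\ln m/\sqrt m$ and $v=2(\ln m)^2\sqrt{N/m}$. For large $m$, we get $\mathbb P(\|Z_k\|>\omega)\le e^{-4N}$.

The events $\{b^k\in\mathcal S,\ \|Z_k\|\le\omega\}$ are pairwise disjoint. To see this, put $U=Ab+\varphi$. The $k$th event implies $\|\Pi_E\psi_f(U+W_k)\|\le5L\omega$. If the $k$th and $l$th events both occur, then
$$\mu\|W_k-W_l\|^2\le\langle\psi_f(U+W_k)-\psi_f(U+W_l),W_k-W_l\rangle\le10L\omega\|W_k-W_l\|.$$
This gives $\|W_k-W_l\|\le s\sqrt N/60<e^{-4}s\sqrt N$, so $k=l$.

Therefore $\mathbb P(b^k\in\mathcal S)\le2e^{-4N}$ for some $k$. The coordinates of $b^k$ are independent with means $\tau_i^k$. Applying the Cauchy–Schwarz inequality to the likelihood ratio gives
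$$\mathbb P(b\in\mathcal S)^2\le\mathbb P(b^k\in\mathcal S)\prod_i\frac1{1-(\tau_i^k)^2}\le2e^{-4N}e^{2N},$$
which proves the estimate.

**Step 3: Uniformity.** Since $\|\Phi_{\theta^0}\|_{\mathrm{HS}}\le1$, the set $\mathcal H$ has an $\omega$-net of logarithmic size at most $CD^2/\omega^2$. The derivatives of admissible losses are bounded Lipschitz functions on an interval. They have an $L\omega$-net in the supremum norm, consisting of such derivatives, of logarithmic size at most $C|\mathcal Z|R/\omega$. The two logarithms sum to at most
$$\frac{C|\mathcal Z|R^2L^2}{\mu^2N\varsigma_N}\le\frac N2$$
when $C_1$ is large enough. By Step 2, with probability at least $1-2e^{-N/2}\ge1-\delta/4$, we have $b\notin\mathcal S$ for every pair in the nets.

Let $\mathcal E$ be the intersection of this event, $\mathcal E_0$ and the event that all outputs lie in $\mathcal Y$. For large $m$, it has probability at least $1-\delta$. By Proposition 1, each $y_\theta$ is within $\varepsilon D\le\omega$ of $Ab+\mathcal H$. This approximation and the two nets each cost at most $L\omega$. Hence, on $\mathcal E$,
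$$\|\Pi_E\psi_f(y_\theta)\|\ge L\omega\qquad\text{for all }\theta\in\Theta\text{ and all admissible }f.$$

**Step 4: From the residual to the gradient.** Let $W$ be the unit vector along $\Pi_E\psi_f(y_\theta)$. Take $\tau$ from (5) and put $v_i=b_i\tau_ia_i^0$. Then $\Phi_{\theta^0}v=W$, and $\|v\|\le2/s^2$ by (5) and the definition of $\mathcal E_0$. So $\|\Phi_{\theta^0}^*\psi_f(y_\theta)\|\ge L\omega s^2/2$. Since $\|\psi_f(y_\theta)\|\le L$, for large $m$ we obtain
$$\|\nabla\ell_f(\theta)\|\ge L\omega s^2/2-L\varepsilon\ge L\omega s^2/4.$$
The reciprocal of the right side is polynomially bounded. We take $1/\gamma$ to be that bound. ∎

### A.4 Proof of Proposition 3

Take $m$ large enough that $L\varepsilon\le\gamma/4$ and $2L\rho\le\beta\gamma/8$. For $\theta,\theta'\in\Theta$ and admissible $f$, Proposition 1 gives
$$\|\nabla\ell_f(\theta)-\nabla\ell_f(\theta')\|\le L\|y_\theta-y_{\theta'}\|+\gamma/4. \tag{6}$$

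**The minimizer is regular.** Fix $i$ and put $q=\|u_i-a_i^0\|$. Let $u'$ be $u$ with its $i$th block reset to $a_i^0$. Then $\ell_{\bar f}(u')\le\ell_{\bar f}(u)+Lq/\sqrt m$ and $\|u'-\theta^0\|\le D-q^2/(2D)$.

Move from $u'$ in the direction of $-\nabla\ell_{\bar f}(u')$ for a distance $\min(q^2/(2D),\gamma/(4L))$. The segment stays in $\Theta$. By Proposition 2 and (6), the loss decreases along it at rate at least $\gamma/2$. Minimality of $u$ forces
$$\frac\gamma2\min\Big(\frac{q^2}{2D},\frac\gamma{4L}\Big)\le\frac{Lq}{\sqrt m}.$$
Since $q\le D$, for large $m$ the minimum must be its first entry. Then $q\le4LD/(\gamma\sqrt m)\le m^{-1/4}$. As $\|a_i^0\|\ge2m^{-1/4}$, the point $u$ is regular.

**Choice of $w$.** The set $\{\nabla\ell_f(u):f\text{ admissible}\}$ is convex and misses the open ball of radius $\gamma$ around zero. By separation, there is a unit vector $w$ with
$$\langle\nabla\ell_f(u),w\rangle\le-\gamma\qquad\text{for all admissible }f. \tag{7}$$
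Write $\mathbf e=\theta-u$. Then
$$\nabla V=(1-\beta\langle w,\mathbf e\rangle)\mathbf e-\tfrac\beta2\|\mathbf e\|^2w,\qquad\|\nabla^2V\|\le1+3\beta\|\mathbf e\|.$$
Since $\beta\le1/(16D)$ and $\|\mathbf e\|\le2D$ on $\Theta$, part 1 holds.

**Part 2.** Within distance $D$ of $\Theta$, we have $\|\mathbf e\|\le3D$ and $\|\nabla^2V\|\le2$. Taylor's formula gives the required bound for $V(\theta-v)$. It remains to check that the projection, which moves radially inward, does not increase $V$.

Consider a point $\theta^0+p$ with $D\le\|p\|\le2D$, and put $n=p/\|p\|$. Because $\|u-\theta^0\|\le\|p\|$, at this point $\|\mathbf e\|^2\le2\langle p,\mathbf e\rangle\le4D\langle n,\mathbf e\rangle$. Therefore
$$\langle\nabla V,n\rangle\ge(1-3\beta D-2\beta D)\langle n,\mathbf e\rangle\ge0.$$

**Part 3.** Put $\Delta=\|y_\theta-y_u\|$. Since $u$ is regular, Proposition 1 shows that $\langle\nabla\ell_f(\theta),\mathbf e\rangle$ is within $L\rho\|\mathbf e\|^2$ of $\langle\psi_f(y_\theta),y_\theta-y_u\rangle$. Strong convexity, the bound $|\psi_f(y_\theta)|\le L$, and (6) with (7) give, in turn,
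$$\begin{aligned}
\langle\nabla\ell_f(\theta),\mathbf e\rangle&\ge\ell_f(\theta)-\ell_f(u)+\tfrac\mu2\Delta^2-L\rho\|\mathbf e\|^2,\\
|\langle\nabla\ell_f(\theta),\mathbf e\rangle|&\le L\Delta+L\rho\|\mathbf e\|^2,\\
-\langle\nabla\ell_f(\theta),w\rangle&\ge\tfrac34\gamma-L\Delta.
\end{aligned}$$
Insert these in the formula for $\nabla V$, and use $\|\mathbf e\|\le2D$, $\beta\|\mathbf e\|\le1$ and $D\ge1$. We obtain
$$\langle\nabla V,\nabla\ell_f(\theta)\rangle-\ell_f(\theta)+\ell_f(u)\ge\tfrac\mu2\Delta^2-2\beta LD\,\Delta\|\mathbf e\|+\big(\tfrac38\beta\gamma-2L\rho\big)\|\mathbf e\|^2.$$
The first two terms on the right sum to at least $-2\beta^2L^2D^2\|\mathbf e\|^2/\mu=-\beta\gamma\|\mathbf e\|^2/8$. Since $2L\rho\le\beta\gamma/8$, the right side is at least $\alpha\|\mathbf e\|^2$. ∎

### A.5 Proof of Theorem 2

Fix an initialization in $\mathcal E$. The average of $f_1,\dots,f_T$ is admissible, so Proposition 3 applies to a best parameter $u$ in hindsight. Put $\mathbf e_t=\theta^t-u$, $Q=\sum_t\|\mathbf e_t\|^2$, $V_t=V(\theta^t)$ and $\zeta_t=\nabla\ell_{f_t}(\theta^t)-\hat\nabla_t$. Both step size rules satisfy $\eta_tL\le D$. Parts 2 and 3 of Proposition 3 give, on every sample path,
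$$\mathrm{Reg}_T+\alpha Q\le\sum_t\frac{V_t-V_{t+1}}{\eta_t}+L^2\sum_t\eta_t+\sum_t\langle\nabla V(\theta^t),\zeta_t\rangle. \tag{8}$$

**The noise term.** The last sum is not a martingale, since $u$ and $w$ depend on the future. We split time into blocks $I_j=[2^j,2^{j+1})\cap[1,T]$. Let $\bar\theta_j$ be the average iterate over $I_{j-1}$, with $\bar\theta_0=\theta^1$ and $I_{-1}=\emptyset$. Put $Q_j=\sum_{t\in I_{j-1}\cup I_j}\|\mathbf e_t\|^2$.

On $I_j$, write $\mathbf e_t=p_t+q$, where $p_t=\theta^t-\bar\theta_j$ and $q=\bar\theta_j-u$. Both have norm at most $2D$. By Jensen's inequality,
$$2^j\|q\|^2\le2Q_j,\qquad\sum_{t\in I_j}\|p_t\|^2\le6Q_j.$$
Expanding $\nabla V$ in $p_t$ and $q$ gives
$$\Big|\sum_{t\in I_j}\langle\nabla V(\theta^t),\zeta_t\rangle\Big|\le C\|q\|\,\Big\|\sum_{t\in I_j}\zeta_t\Big\|+C\Big\|\sum_{t\in I_j}X_t\Big\|,$$
where
$$X_t=\big(\langle p_t,\zeta_t\rangle,\ \zeta_tp_t^\top,\ \beta\langle p_t,\zeta_t\rangle p_t,\ \beta\|p_t\|^2\zeta_t\big)$$
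is regarded as a Euclidean vector. Neither $\zeta_t$ nor $X_t$ involves $u$ or $w$. Both are martingale differences, with $\|\zeta_t\|\le2L$ and $\|X_t\|\le CL\|p_t\|$. Orthogonality and the Cauchy–Schwarz inequality yield
$$\mathbb E\sum_t\langle\nabla V(\theta^t),\zeta_t\rangle\le CL\sum_j\sqrt{\mathbb EQ_j}, \tag{9}$$
where $j$ ranges over the nonempty blocks.

**Part 1.** The first sum in (8) is at most $V_1/\eta\le D^2/\eta$. Since $Q_j\le CD^22^j$, the right side of (9) is at most $CLD\sqrt T\le C(D^2/\eta+\eta L^2T)$.

**Part 2.** Summation by parts bounds the first sum in (8) by $(L/D)V_1+\frac\alpha2\sum_tV_t\le LD+\frac\alpha2Q$. The second term is at most $2L^2(1+\ln T)/\alpha$. Since $\sum_jQ_j\le2Q$, the right side of (9) is at most
$$CL\sqrt{(1+\ln T)\,\mathbb EQ}\le\frac\alpha2\,\mathbb EQ+\frac{CL^2}\alpha(1+\ln T).$$
The terms in $\mathbb EQ$ cancel, and $LD\le L^2/\alpha$. ∎

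### A.6 Proof of Theorem 3

Work on $\mathcal E$, and enlarge $m_0$ so that $2LD\varepsilon\le1$. Both errors are bounded, so we may assume that $T$ exceeds a constant. Since $r\le\tilde r$,
$$r_0(\theta^t)+\langle\lambda^t,v_t\rangle\le\tilde{\mathcal L}(\theta^t,\xi^t,\lambda^t). \tag{10}$$

**Optimality.** This part follows [1, 3]. Take $\theta^\star\in\tilde{\mathcal F}$ and $\xi^\star=\tilde r(\theta^\star)$, so that $\tilde{\mathcal L}(\theta^\star,\xi^\star,\lambda)\le r_0(\theta^\star)$ on $\Lambda$. The Lagrangian separates in $\theta$ and $\xi$. Theorem 2 for $\theta$ and the usual convex regret bound for $\xi$ give
$$\mathbb E\sum_t\tilde{\mathcal L}(\theta^t,\xi^t,\lambda^t)\le Tr_0(\theta^\star)+O(\sqrt T).$$
Summing $\|\lambda^{t+1}\|^2\le\|\lambda^t+\eta\hat v_t\|^2$ from $\lambda^1=0$ gives $\mathbb E\sum_t\langle\lambda^t,v_t\rangle\ge-O(\sqrt T)$. Part 1 now follows from (10).

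**Feasibility.** We show that the multipliers are unlikely ever to reach $\kappa$. Put $\kappa_0=(2G+3)/s$ and
$$U_t=\tfrac12\big(\|\theta^t-\bar\theta\|^2+\|\xi^t-\bar\xi\|^2+\|\lambda^t\|^2\big),\qquad U_*=\tfrac12\kappa_0^2+2D^2+2KG^2.$$
Use nonexpansiveness of the projections, convexity in the output and in $\xi$, part 1 of Proposition 1, and then (10). The conditional mean of $U_{t+1}-U_t$ is at most
$$\eta\big[\tilde{\mathcal L}(\bar\theta,\bar\xi,\lambda^t)-\tilde{\mathcal L}(\theta^t,\xi^t,\lambda^t)+2LD\varepsilon+\langle\lambda^t,v_t\rangle\big]+O(\eta^2)\le\eta\big(2G+1-s\|\lambda^t\|_1\big)+O(\eta^2).$$
If $U_t>U_*$, then $\|\lambda^t\|>\kappa_0$, and this mean is at most $-\eta$. Moreover, $U_1\le U_*$ and $|U_{t+1}-U_t|\le M\eta$ for a constant $M$.

Suppose that $U_t$ exceeds $U_*+1$. Then it has gained at least $1/2$ over some run of $n$ steps that all start above $U_*$. The martingale part of these steps is at least $1/2+n\eta$. By Azuma's inequality, a given run has such a martingale part with probability at most $\exp(-1/(4M^2\eta))$. So, outside an event of probability $T^2\exp(-\sqrt T/(4M^2))=O(T^{-1/2})$, we have $\|\lambda^t\|\le\sqrt{2U_*+2}\le\kappa-1$ for all $t$.

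In that case the upper bound $\kappa$ is never active, and $\lambda^{t+1}\ge\lambda^t+\eta\hat v_t$ coordinatewise. Every coordinate of $T^{-1}\sum_t\hat v_t$ is then at most $\kappa/\sqrt T$. Also $\mathbb E\|T^{-1}\sum_t(\hat v_t-v_t)\|=O(T^{-1/2})$. Thus the positive part of $T^{-1}\sum_tv_t$ has expected norm $O(T^{-1/2})$.

Finally, let $r^{\rm av}$ and $\xi^{\rm av}$ be the averages of $r(\theta^t)$ and $\xi^t$. Since $g_j$ is monotone, Lipschitz and convex on $\Xi$,
$$g_j(r^{\rm av})\le\frac1T\sum_tg_j(\xi^t)+O\big(\|[r^{\rm av}-\xi^{\rm av}]_+\|\big).$$
Both terms are controlled by the positive part of $T^{-1}\sum_tv_t$. ∎

### A.7 Proof of Theorem 4

Let $\nu=\mathbb E\sigma(x_1)\ge1/(C\sqrt d)$, let $e_1$ be the first basis vector, and write $\hat a=a/\|a\|$. By symmetry, $\mathbb E\sigma(a^\top x)=\nu\|a\|$ and $\mathbb E[z\sigma(a^\top x)]=\nu a^\top e_1$. After division by $\nu$, the four population losses are $\pm F$ and $\pm H$, where
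$$F(\theta)=\frac1{\sqrt m}\sum_ib_i\|a_i\|,\qquad H(\theta)=\langle n,\theta\rangle,\qquad n_i=\frac{b_ie_1}{\sqrt m}.$$
We absorb $\nu$ into the step size and restore it at the end. The comparator is $u=\theta^0+Dn$.

We first study the projected gradient flow. Let $\tau=\tau_0D$ for a small absolute constant $\tau_0\le1/40$, and put
$$k=\Big\lfloor\frac{4D\sqrt m}{5\tau^2}\sqrt{\frac{d-2}{d-1}}\Big\rfloor.$$
One period has three phases:

- (A) $k$ cycles of the losses $-F,-H,F,H$, each played for time $\tau$;
- (B) the loss $-H$ for time $\sqrt m$;
- (C) the loss $H$ for time $D$.

For large $m$, the period has length at most $C\sqrt m$. Assume for now that it starts within $m^{-1/2}$ of $\theta^0$. Below, $o(1)$ refers to $m\to\infty$.

Let $P_a=I-\hat a\hat a^\top$ and $p_i=-P_{a_i^0}e_1/(\sqrt m\,\|a_i^0\|)$. By the law of large numbers and the tail bound in A.1, with probability tending to one,
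$$\min_i\|a_i^0\|\ge m^{-2/9},\quad\frac1m\sum_i\|a_i^0\|^{-2}\le4,\quad\|p\|^2=\frac{d-1}{d-2}+o(1),\quad\langle p,n\rangle=o(1).$$

**Phase A.** Ignore the projection for the moment. Put $s=b_i\tau/\sqrt m$. The first half of a cycle takes the $i$th neuron from $a$ to $a'=a+s\hat a+se_1$. The second half takes it to $a''=a+s(\hat a-\hat a')$. When $|s|/\|a\|$ is small,
$$a''-a=-\frac{\tau^2}{m\|a\|}\Big(P_ae_1+O\big(|s|/\|a\|\big)\Big), \tag{11}$$
$$\|a''\|^2-\|a\|^2=(s\|a\|+s^2)\|\hat a-\hat a'\|^2=O\big(|s|^3/\|a\|\big), \tag{12}$$
with absolute implied constants. By induction from (11), throughout the phase and uniformly in $i$,
$$\|a_i-a_i^0\|\le CD\big(1+\|a_i^0\|^{-1}\big)/\sqrt m=o(\|a_i^0\|).$$
After $j\le k$ cycles, we therefore have $\theta-\theta^0=(j\tau^2/\sqrt m)\,p+o(1)$. This has norm at most $4D/5+o(1)$, and a cycle has path length $4\tau\le D/10$. So the projection is indeed inactive. The phase ends with a displacement of length $4D/5+o(1)$ whose component along $n$ is $o(1)$.

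Both $F$ and $H$ are positively homogeneous, so the current loss equals $-\frac{d}{dt}\frac12\|\theta\|^2$ along the flow. By (12), the integrated loss has absolute value at most
$$Ck\tau^3m^{-3/2}\sum_i\|a_i^0\|^{-1}\le C\tau_0D^2.$$
The integrated loss of the comparator is zero.

**Phase B.** Let $Y=\langle n,\theta-\theta^0\rangle/D$. Regret accumulates at rate $D(1-Y)$. We have $D\dot Y=1$ until the boundary is reached, at $Y=3/5+o(1)$, and $D\dot Y=1-Y^2$ afterwards. The regret in this phase is
$$D^2\Big(\int_0^{3/5}(1-Y)\,dY+\int_{3/5}^1\frac{dY}{1+Y}\Big)+o(1)=D^2\Big(\frac{21}{50}+\ln\frac54\Big)+o(1).$$
From any starting point in $\Theta$, we have $D\dot Y=1$ while $Y\le0$, and $D\dot Y\ge1-Y^2$ afterwards. Since $\|\theta-u\|^2\le2D^2(1-Y)$, the phase always ends within $o(m^{-1/2})$ of $u$.

**Phase C.** The flow moves along $-n$ and ends within $o(m^{-1/2})$ of $\theta^0$. Its regret is $-D^2/2+o(1)$.

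We have $\frac{21}{50}+\ln\frac54-\frac12>0.14$. For small $\tau_0$ and large $m$, the regret of the flow over one period is thus at least $D^2/10$.

**Discrete time.** Fix such a width and initialization. Play each segment of duration $t$ for $\lfloor t/\eta\rfloor$ rounds. Almost surely, no neuron ever lies on the ray $(-\infty,0]\,a_i^0$: an active update leaves the line through $a_i^0$, and a projection moves the neuron towards $a_i^0$. In particular no neuron vanishes, so the sample gradients are unbiased for $\pm\nabla F$ and $\pm\nabla H$.

As $\eta\to0$, the iterates follow the flow over one period in probability. This is the usual finite-horizon approximation [26], and it is uniform over the relevant starting points:

- In phase A, the field is smooth near the trajectories, so Gronwall's and Doob's inequalities apply.
- In phases B and C, the mean gradient is constant. By nonexpansiveness, the mean squared distance to the noiseless projected iterates grows by $O(\eta^2)$ per step, from any starting point in $\Theta$.

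Consequently, each period starts within $m^{-1/2}$ of $\theta^0$ with probability tending to one as $\eta\to0$, uniformly over periods. The regret against $u$ in one period, multiplied by $\eta$, is bounded. Its expectation is therefore at least $D^2/11$ for small $\eta$. There are at least $\eta T/(C\sqrt m)-1$ complete periods, and $\eta T\to\infty$. Restoring the factor $\nu$ completes the proof. ∎
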